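# When a Nonlinearity Cannot Restore Rank: An Inverse Theorem from Rank Collapse to Cloned Units

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that lose plasticity tend to show both low effective rank and duplicated units. Duplicates explain why learning stalls, because gradient descent preserves them. Low rank by itself, however, does not imply duplicates. We show that the link is governed by the *rank gain*, the factor by which the activation multiplies the Shannon effective rank. For Gaussian pre-activations and any nonlinear activation, we prove an inverse theorem whose bounds do not depend on width or rank. If the gain is at most $K\ge2$, then 99% of the units split into groups of typical effective rank $K^{O(\log K)}$, and the effective number of groups is at most $K^{O(1)}$ times the effective rank of those units. Conversely, such a structure limits the gain. It follows that at bounded gain, the effective number of distinct units is at most a constant times the effective rank, and we determine the growth rate of this constant. At gain $1+\varepsilon$, the layer is within mean squared error $O(\varepsilon)$ of independent groups of exact clones. This last statement fails for every other Rényi effective rank.

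## 1 Introduction

A network trained on a long sequence of tasks often becomes a worse learner than a fresh copy of itself (Dohare et al., 2024). A common warning sign of this *loss of plasticity* (LoP) is a fall in the effective rank of its features (Kumar et al., 2021). Yet a spectrum does not say what gradient descent will be able to do next.

Joudaki et al. (2026) proposed a mechanism in two parts. First, cloned units define manifolds that gradient descent cannot leave on any task. Second, low-rank compression brings networks to these manifolds. They proved the first part. For the second, they showed that a nonlinearity raises the Rényi-2 effective rank unless every correlation is $0$ or $\pm1$. They inferred that a layer whose rank barely changes should consist of orthogonal groups of clones.

That inference is conclusive at exact equality, but not close to it. In a wide layer, almost all correlations can be near zero while the rank is tiny and almost no unit has a duplicate. This leaves a basic question open: what do measured ranks force on the units of a layer, uniformly in its width?

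We answer this question in the Gaussian model in which the mechanism was proposed. The main result is an **inverse theorem for rank gain**. A nonlinearity can fail to raise the Shannon effective rank only if the layer breaks into low-dimensional groups, about as numerous as the rank itself. This holds for gains of any size.

**Summary of Contributions.**

- **An inverse theorem (Sec. 2).** We characterize layers of bounded gain, up to quasi-polynomial factors and a small exceptional set of units.
- **From rank to clones (Sec. 3).** We bound the number of distinct units with an optimal exponent, and prove linear stability when the gain is near one. We deduce a sharp relation between rank and duplicate fraction, and confinement near a cloning manifold.
- **Limits of rank diagnostics (Sec. 4).** We give matching examples, and show that only the Shannon order yields width-independent stability.

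### 1.1 Background and Related Work

**Cloned units.** Invariant sets of duplicated units are studied by Fukumizu and Amari (2000), Zhao et al. (2025) and Joudaki et al. (2026). Gradient noise (Chen et al., 2023) and weight decay (Xu et al., 2026) can draw units together. Our structural results do not depend on the training algorithm.

**Nonlinearity and rank.** Schur products flatten the spectrum of a correlation matrix (Bapat and Sunder, 1985). Joudaki et al. (2023; 2026) and Yang et al. (2026) quantify how activations reduce correlations. These are forward results. We know of no earlier converse that is uniform in width.

**Inverse theorems.** Our statement is modeled on the Freiman–Ruzsa theory of small sumsets, including its entropy form (Tao, 2010) and its quasi-polynomial and polynomial bounds (Sanders, 2012; Gowers et al., 2025). Mirandola and Zémor (2015) treat the algebraic dimension of Schur products of codes in extremal cases. Our setting has no group, and its algebraic rank may be full.

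**Entropy of Gram matrices.** Entropies of Schur products appear in Jozsa and Schlienz (2000) and Sanchez Giraldo et al. (2015). Our quantity $\Delta$ is the difference between the information in two copies and in one copy of a pure quantum state. Horodecki et al. (2006) characterized when it vanishes, and Lemm and Wilde (2017) relate similar differences to approximate quantum cloning. Our Lemma A.2 adapts the known connection between collision entropy and the pretty good measurement (Hausladen and Wootters, 1994; Berta et al., 2014).

## 2 Rank Gain: An Inverse Theorem

Logarithms are natural. For a nonzero positive semidefinite matrix $M$, let $S(M)$ be the entropy of the eigenvalues of $M/\operatorname{tr}M$. The Shannon effective rank is $\operatorname{er}(M)=e^{S(M)}$. We write $M_T$ for the principal submatrix on a set $T$. A partition $\mathcal P$ of $T$ has entropy
$$H(\mathcal P)=\sum_{b\in\mathcal P}\frac{|b|}{|T|}\log\frac{|T|}{|b|},$$
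and $e^{H(\mathcal P)}$ is its *effective number of blocks*.

**Definition 2.1 (Gaussian layer).** The pre-activations $z_1,\dots,z_n$ are standard and jointly Gaussian, with correlation matrix $C$. Unit $i$ outputs $\phi_i(z_i)$, normalized to mean zero and variance one. If $a_{ik}$ are the orthonormal Hermite coefficients of $\phi_i$, the outputs have correlation matrix
$$G_{ij}=\sum_{k\ge1}a_{ik}a_{jk}C_{ij}^k .$$
The *log gain*, the *nonlinearity* and the *mean degree* are
$$g=\log\frac{\operatorname{er}(G)}{\operatorname{er}(C)},\qquad \nu=\min_i\,(1-a_{i1}^2),\qquad \mu=\max_i\sum_k k\,a_{ik}^2 .$$
We assume $\nu>0$.

Since $\phi_i$ may depend on $i$, units may have different weight norms and biases. For ReLU with zero bias, $\nu\approx0.27$ and $\mu\approx1.47$.

All activations can be compared with the entrywise square. Define the *doubling* of $C$ by
$$\Delta=\Delta(C)=S(C\circ C)-S(C).$$

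**Proposition 2.1 (Gain and doubling).** We have $0\le\nu\Delta\le g$. If $\mu<\infty$, then also $g\le(\mu-1)\Delta+\log(e\mu)$.

In the structural bounds below, one may therefore replace $\Delta$ by the measured quantity $g/\nu$.

**Theorem 2.1 (Inverse theorem).** Let $C$ be any $n\times n$ correlation matrix, let $0<\delta\le\frac12$, and put $L=30000\,(\Delta+1)/\delta$. There are a set $T$ of at least $(1-\delta)n$ units and a partition $\mathcal P$ of $T$ such that
$$H(\mathcal P)\le S(C_T)+5L,\qquad \sum_{b\in\mathcal P}\frac{|b|}{|T|}\,S(C_b)\le4L^2. \tag{1}$$
Conversely, every partition of every set $T$ satisfies
$$\Delta(C_T)\le H(\mathcal P)-S(C_T)+2\sum_{b\in\mathcal P}\frac{|b|}{|T|}\,S(C_b). \tag{2}$$

For fixed $\nu,\delta$ and gain at most $K\ge2$, we have $L=O(\log K)$. This gives the bounds in the abstract.

**Proof idea.** Represent unit $i$ by a unit vector $\psi_i$. Small doubling places each matrix $\psi_i\psi_i^\top$ near a small space of matrices. A moment comparison then gives each unit many weakly correlated neighbors. The difficulty is that this correlation is only about $e^{-L}$, far below the approximation error. We amplify it by power iteration, starting from a neighbor and multiplying by the approximation of $\psi_i\psi_i^\top$. All approximations come from the same small space, so all iterates from one neighbor stay near one small subspace. Sampling neighbors then produces the blocks.

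**Remark 2.1.** Let $Y$ be a random element of $\mathbb F_2^d$. Index units by characters and put $C_{\chi\chi'}=\mathbb E[\chi(Y)\chi'(Y)]$. Then $\Delta=H(Y+Y')-H(Y)$, where $Y'$ is an independent copy. Thus $\Delta$ extends the entropic doubling of additive combinatorics. Our blocks need not be cosets, so Theorem 2.1 does not recover the subgroup theorems cited above.

**Remark 2.2.** The same formula for $G$ describes the kernel of an infinitely wide random layer on any normalized dataset (Daniely et al., 2016). The structural results also apply there, with data points in place of units and no assumption on the data.

## 3 Emergence of Cloned Units from Bounded Rank Gain

We now pass from low-dimensional groups to duplicates.

**Definition 3.1 (Distinct units).** A partition of all units has *cloning error* at most $\varepsilon$ if there are standard Gaussian *prototypes* $\xi_b$, jointly Gaussian with $z$, such that
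$$\frac1n\sum_i\operatorname{Corr}(z_i,\xi_{b(i)})^2\ge1-\varepsilon .$$
Here $b(i)$ is the block of unit $i$. Let $N_\varepsilon(C)$ be the least effective number of blocks of such a partition.

After each block is split by the sign of the correlation, the block means explain at least $1-2\varepsilon$ of the variance. This is the cloning $R^2$ score of Joudaki et al. (2026), applied to standardized pre-activations.

**Theorem 3.1 (Rank counts distinct units).** There is an absolute constant $c_0$ such that, for all $0<\varepsilon<1$ and $0<\eta\le\frac12$,
$$\log\frac{N_{\varepsilon+3\eta}(C)}{\operatorname{er}(C)}\le c_0\,\frac{(\Delta+1)^2}{\eta^3}\,\log(e/\varepsilon)\;e^{\Delta/\varepsilon}. \tag{3}$$
The exponent is optimal. For each fixed $\varepsilon\in(0,1)$, with the supremum taken over all widths,
$$\lim_{D\to\infty}\frac1D\log\sup_{\Delta(C)\le D}\log\frac{N_\varepsilon(C)}{\operatorname{er}(C)}=\frac1\varepsilon. \tag{4}$$

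When the gain is close to one, the prototypes can also be taken independent. Write $h$ for the binary entropy.

**Theorem 3.2 (Small gain forces independent clones).** If $\Delta\le1/50$, there is a partition with mutually independent prototypes and cloning error at most $25\Delta$, such that
$$H(\mathcal P)\le S(C)+4\Delta+5h(25\Delta).$$

**Proof idea.** Doubling $\Delta$ gives a randomized rule that picks, for each unit, a partner with mean squared correlation at least $e^{-\Delta}$. When $\Delta$ is small, being close becomes an equivalence relation on most units, which gives Theorem 3.2. For Theorem 3.1, we apply the rule repeatedly to the unexplained part of each unit. Theorem 2.1 makes the cost of each repetition independent of the rank.

**Implication for the duplicate fraction.** Say that unit $i$ has a *$\theta$-duplicate* if $C_{ij}>\theta$ for some $j\ne i$.

**Corollary 3.1.** Consider layers of width $n\to\infty$, with $\nu$ bounded below and $g=o(\log\log n)$. For every fixed $\theta\in(0,1)$, the fraction of units with a $\theta$-duplicate is at least
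$$1-\frac{\log\operatorname{er}(G)}{\log n}-o(1).$$
If all units use one fixed activation, the same holds with duplicates defined through $G$.

The bound is attained by $\lfloor an\rfloor$ independent units together with one further block of exact clones, for any $a\in(0,1)$.

**Implication for plasticity.** Consider the network $x\mapsto\frac1n\sum_i u_i\phi(\langle w_i,x\rangle)$ with $|w_i|=1$. Standard Gaussian inputs give $C_{ij}=\langle w_i,w_j\rangle$. Reset the head to $u_i=0$, and train on an arbitrary stream of tasks by mean-field gradient flow:
$$\dot u_i=-\mathbb E_t[r\,\phi(\langle w_i,x\rangle)],\qquad \dot w_i=-u_i\,\mathbb E_t[r\,\phi'(\langle w_i,x\rangle)\,x].$$
Here $r$ is the derivative of the loss in the output, and $\mathbb E_t$ averages over the task at time $t$. Assume that $|\phi|,|\phi'|,|\phi''|\le\kappa$, that $\mathbb E_tr^2\le1$, and that $\mathbb E_t\langle v,x\rangle^4\le\kappa^4$ for unit vectors $v$.

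**Corollary 3.2.** For every $\varepsilon>0$ there is a cloning manifold, chosen before the tasks and with effective number of blocks at most $2N_\varepsilon(C)$, whose squared distance per unit from the network at time $t$ is at most
$$2\varepsilon\,e^{c(t+t^2)}.$$
The constant $c$ depends only on $\kappa$.

Fix the activation, a bound on the gain, a time horizon and a tolerance. By Theorem 3.1, the network then stays within that tolerance of a cloning manifold with $O(\operatorname{er}(C))$ effective blocks, however wide it is.

## 4 Limits of Rank Diagnostics

Low rank alone does not produce clones, and the dependence on the gain in Section 3 is necessary.

**Proposition 4.1 (Sharpness).**

1. Fix $0<\varepsilon<f<1$. For all large $r$, some $C$ has $\Delta\le f\log r$, $\operatorname{er}(C)\le r+1$ and $\log N_\varepsilon(C)=\Omega(r)$.
2. Fix an activation with $\mu<\infty$, and fix $c>0$ and $\theta\in(0,1)$. There are layers with $n\to\infty$, $g\le c\log\log n$ and $\operatorname{er}(G)=(\log n)^{O(1)}$ in which a fixed positive fraction of units has no $\theta$-duplicate.
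3. The error $25\Delta$ in Theorem 3.2 cannot be replaced by $o(\Delta)$.

The choice of effective rank matters as well. Let $\operatorname{er}_\alpha$ be the exponential of the Rényi entropy of order $\alpha$ of the normalized eigenvalues.

**Proposition 4.2 (Other Rényi ranks miss cloning).** Fix an activation and $\alpha\in(0,\infty)$ with $\alpha\neq1$. There are layers with $n\to\infty$, $\operatorname{er}(C)=n^{o(1)}$ and
$$\operatorname{er}_\alpha(G)/\operatorname{er}_\alpha(C)\to1$$
in which all but $o(n)$ units have correlation $o(1)$ with every other unit. Moreover, every partition with independent prototypes has cloning error $1-o(1)$.

In particular, a Rényi-2 gain near one does not certify cloning in a wide layer.

## 5 Conclusion

Rank collapse implies cloning when the nonlinearity fails to undo it. In the Gaussian model, the Shannon effective ranks before and after the activation bound the number of distinct units, with no dependence on width.

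Three limitations remain. The results concern Gaussian pre-activations, and the constants in Theorems 2.1 and 3.1 are large. We have not proved that any particular training procedure makes the gain small. Finally, we have not determined whether $L^2$ in (1) can be replaced by $O(L)$. That would be a polynomial Freiman–Ruzsa theorem for Schur products.

## References

- R. Bapat, V. Sunder. On majorization and Schur products. *Linear Algebra Appl.*, 1985.
- M. Berta, P. Coles, S. Wehner. Entanglement-assisted guessing of complementary measurement outcomes. *Phys. Rev. A*, 2014.
- F. Chen, D. Kunin, A. Yamamura, S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. *NeurIPS*, 2023.
- A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. *NeurIPS*, 2016.
- S. Dohare et al. Loss of plasticity in deep continual learning. *Nature*, 2024.
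- K. Fukumizu, S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 2000.
- W. T. Gowers, B. Green, F. Manners, T. Tao. On a conjecture of Marton. *Ann. of Math.*, 2025.
- P. Hausladen, W. Wootters. A "pretty good" measurement for distinguishing quantum states. *J. Mod. Opt.*, 1994.
- M. Horodecki, P. Horodecki, R. Horodecki, M. Piani. Quantumness of ensemble from no-broadcasting principle. *Int. J. Quantum Inf.*, 2006.
- A. Joudaki, H. Daneshmand, F. Bach. On the impact of activation and normalization in obtaining isometric embeddings at initialization. *NeurIPS*, 2023.
- A. Joudaki et al. Barriers for learning in an evolving world: Mathematical understanding of loss of plasticity. *ICLR*, 2026. arXiv:2510.00304.
- R. Jozsa, J. Schlienz. Distinguishability of states and von Neumann entropy. *Phys. Rev. A*, 2000.
- A. Kumar, R. Agarwal, D. Ghosh, S. Levine. Implicit under-parameterization inhibits data-efficient deep reinforcement learning. *ICLR*, 2021.
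- M. Lemm, M. Wilde. Information-theoretic limitations on approximate quantum cloning and broadcasting. *Phys. Rev. A*, 2017.
- M. Müller-Lennert, F. Dupuis, O. Szehr, S. Fehr, M. Tomamichel. On quantum Rényi entropies: A new generalization and some properties. *J. Math. Phys.*, 2013.
- D. Mirandola, G. Zémor. Critical pairs for the product Singleton bound. *IEEE Trans. Inf. Theory*, 2015.
- M. Nielsen, I. Chuang. *Quantum Computation and Quantum Information*. Cambridge, 2000.
- L. Sanchez Giraldo, M. Rao, J. Principe. Measures of entropy from data using infinitely divisible kernels. *IEEE Trans. Inf. Theory*, 2015.
- T. Sanders. On the Bogolyubov–Ruzsa lemma. *Anal. PDE*, 2012.
- T. Tao. Sumset and inverse sumset theory for Shannon entropy. *Combin. Probab. Comput.*, 2010.
- C. Xu, P. Lin, Z. Zhou, Z.-Q. J. Xu. Weight decay and neuron condensation: A three-stage analysis of two-layer ReLU networks. arXiv:2610.04533, 2026.
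- W. Yang, A. Saxe, P. Latham. How are linear representations learned? Exact solutions to the dynamics of abstraction. arXiv:2607.08843, 2026.
- J. Zhao, T. Luo, Y. Zhang. Architecture induces structural invariant manifolds of neural network training dynamics. arXiv:2510.09564, 2025.

## A Theoretical Appendix

### A.1 Preliminaries: entropy of families of vectors

Choose unit vectors $\psi_i$ with $\langle\psi_i,\psi_j\rangle=C_{ij}$. Prototypes correspond to unit vectors in a space containing the $\psi_i$, and independent prototypes to orthogonal vectors. Put $\Psi_i=\psi_i\otimes\psi_i$ and
$$\rho=\frac1n\sum_i\psi_i\psi_i^\top,\qquad \tau=\frac1n\sum_i\Psi_i\Psi_i^\top .$$
These have the same nonzero eigenvalues as $C/n$ and $(C\circ C)/n$. Hence $\Delta=S(\tau)-S(\rho)$.

A *state* is a positive semidefinite matrix of trace one. On tensor products we write
$$S(\mathsf B|\mathsf A)=S(\mathsf{AB})-S(\mathsf A),\qquad I(X:\mathsf B|\mathsf A)=S(\mathsf B|\mathsf A)-S(\mathsf B|\mathsf AX).$$
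We use operator monotonicity of the logarithm and the following facts. For (F1)–(F3), see Nielsen and Chuang (2000, Chs. 11–12).

- **(F1) Mixing.** For a probability vector $\lambda$ and states $\rho_k$,
$$\textstyle\sum_k\lambda_kS(\rho_k)\le S(\sum_k\lambda_k\rho_k)\le H(\lambda)+\sum_k\lambda_kS(\rho_k).$$
- **(F2) Strong subadditivity.** $S(\mathsf B|\mathsf A)$ is concave in the joint state, and does not decrease when $\mathsf A$ is measured or partly discarded. $I(X:\mathsf B|\mathsf A)$ is nonnegative, and does not increase when $X$ or $\mathsf B$ is measured or partly discarded.
- **(F3) Holevo's bound.** If $Y$ is the outcome of a measurement on the state $\psi_X\psi_X^\top$, then $I(X:Y)\le S(\mathbb E\,\psi_X\psi_X^\top)$.
- **(F4) Rényi monotonicity** (Müller-Lennert et al., 2013). If the range of a state $\omega$ lies in that of $\sigma\succeq0$, then
$$\log\operatorname{tr}(\sigma^{-1/2}\omega\sigma^{-1/2}\omega)\ge\operatorname{tr}\omega(\log\omega-\log\sigma).$$
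Inverses are taken on the range.

For weights $q\in[0,\infty)^n$ of total mass $|q|$, and families of unit vectors $\beta_i,\gamma_i$, define
$$S_q(\beta)=|q|\,S\Big(\sum_iq_i\beta_i\beta_i^\top\Big),\qquad S_q(\beta|\gamma)=S_q(\gamma\otimes\beta)-S_q(\gamma).$$
Both are zero when $q=0$, and vectors of weight zero are irrelevant. With uniform weights $p_i=1/n$, we have $\Delta=S_p(\psi|\psi)$.

**Lemma A.1.**

1. $S_q(\beta)$ and $S_q(\beta|\gamma)$ are nonnegative, homogeneous, superadditive and nondecreasing in $q$.
2. Suppose that an orthogonal projection $\Pi$, whose range is identified with a subspace of a tensor product, satisfies $\Pi\beta_i=c_i\,\gamma_i\otimes\gamma_i'$ with unit vectors $\gamma_i,\gamma_i'$. Put $q_i'=q_ic_i^2$. Then $S_{q'}(\gamma|\psi)\le S_q(\beta|\psi)$.

*Proof.* Homogeneity is clear, so take $|q|=1$. Draw $X\sim q$, and prepare $\mathsf A$ in $\gamma_X$ and $\mathsf B$ in $\beta_X$. Both are pure given $X$, so
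$$S_q(\beta|\gamma)=S(\mathsf B|\mathsf A)=I(X:\mathsf B|\mathsf A)\ge0.$$
Concavity and homogeneity give superadditivity. Nonnegativity then gives monotonicity.

For part 2, prepare $\mathsf A$ in $\psi_X$. Measure $\Pi$ on $\mathsf B$, obtaining a flag $F$ and a remaining system $\mathsf B'$. By (F2) and the chain rule,
$$I(X:\mathsf B|\mathsf A)\ge I(X:F\mathsf B'|\mathsf A)\ge\Pr(F=1)\,I(X:\mathsf B'|\mathsf A,F=1).$$
Discarding the factor $\gamma'$ shows that the last expression is at least $S_{q'}(\gamma|\psi)$. ∎

**Lemma A.2.** For $q\ne0$ there is a measurement, with outcomes $j$ in the support of $q$ and one null outcome, whose probabilities $P(j|i)$ on $\psi_i$ satisfy
$$\sum_{i,j}q_iP(j|i)\langle\beta_i,\beta_j\rangle^2\ge|q|\exp\big(-S_q(\beta|\psi)/|q|\big).$$

*Proof.* Take $|q|=1$. Put $\rho_q=\sum_iq_i\psi_i\psi_i^\top$ and $v_j=\sqrt{q_j}\,\rho_q^{-1/2}\psi_j$. The matrices $v_jv_j^\top$ sum to the projection onto the range of $\rho_q$. Together with the complementary projection they form a measurement, with $P(j|i)=\langle v_j,\psi_i\rangle^2$.

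Let $\omega=\sum_iq_i(\psi_i\otimes\beta_i)(\psi_i\otimes\beta_i)^\top$ and $\sigma=\rho_q\otimes I$. The left side equals $\operatorname{tr}(\sigma^{-1/2}\omega\sigma^{-1/2}\omega)$, and $\operatorname{tr}\omega(\log\omega-\log\sigma)=-S_q(\beta|\psi)$. Apply (F4). ∎

### A.2 Proof of Proposition 2.1

Let $\beta_i=\bigoplus_{k\ge1}a_{ik}\psi_i^{\otimes(k-1)}$. There are finitely many units, so we may work in finite-dimensional spans. The Gram matrix of the vectors $\psi_i\otimes\beta_i$ is $G$, so $g=S_p(\beta|\psi)$.

Removing the summand $k=1$ maps $\beta_i$ to $\sqrt{1-a_{i1}^2}\;\psi_i\otimes\gamma_i'$ for a unit vector $\gamma_i'$. Lemma A.1 gives $g\ge S_{\nu p}(\psi|\psi)=\nu\Delta\ge0$.

For the upper bound, put $q^k_i=a_{ik}^2/n$. The masses $|q^k|$ form a distribution on the positive integers with mean at most $\mu$, and hence entropy at most $\log(e\mu)$. Applying (F1) to the Hermite expansion of $G/n$, and then (F2), gives
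$$S(G)\le\log(e\mu)+\sum_kS_{q^k}(\psi^{\otimes k})\le\log(e\mu)+\sum_k\big[S_{q^k}(\psi)+(k-1)S_{q^k}(\psi|\psi)\big].$$
We have $\sum_kq^k=p$ and $\sum_k(k-1)q^k\le(\mu-1)p$. By Lemma A.1, the last sum is at most $S(C)+(\mu-1)\Delta$. ∎

### A.3 Formal proof of the inverse theorem

For (2), (F1) gives
$$S(C_T\circ C_T)\le H(\mathcal P)+\sum_b\frac{|b|}{|T|}S(C_b\circ C_b),$$
and subadditivity gives $S(C_b\circ C_b)\le2S(C_b)$.

We prove (1) in six steps. Work in the span of the $\psi_i$, so that $\rho$ is invertible.

**Step 1: each unit has one spectral scale.** Fix $i$. Let $\ell$ be minus the logarithm of an eigenvalue of $\rho$, drawn from the spectral measure of $\psi_i$, and let $\ell'$ be an independent copy. Define $\ell_2$ in the same way from $\tau$ and $\Psi_i$. It is finite because $\Psi_i$ lies in the range of $\tau$. Put
$$m_i=\mathbb E\ell,\qquad \Delta_i=\mathbb E\ell_2-m_i .$$
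The average of the $\Delta_i$ is $\Delta$.

Since $\psi_j\psi_j^\top\preceq I$, we have $\tau\preceq\rho\otimes I$ and $\tau\preceq I\otimes\rho$. Operator monotonicity gives $\Delta_i\ge0$. Here and below, singular $\tau$ is handled by adding $sI$ to both sides and letting $s\downarrow0$.

Let $\Lambda$ be the minimum of the commuting matrices $\rho\otimes I$ and $I\otimes\rho$. Let $P$ project onto the joint eigenspaces where the first is smaller. For every $v$,
$$v^\top\tau v\le2(Pv)^\top\tau(Pv)+2(P^\perp v)^\top\tau(P^\perp v)\le2v^\top\Lambda v .$$
Therefore $\mathbb E\ell_2\ge\mathbb E\max(\ell,\ell')-\log2$. Since $\mathbb E\max(\ell,\ell')=m_i+\frac12\mathbb E|\ell-\ell'|$, we obtain
$$\mathbb E|\ell-m_i|\le\mathbb E|\ell-\ell'|\le2(\Delta_i+\log2). \tag{5}$$

Next, evaluate the inequality $\log(\tau+e^{-m_i}I)\preceq\log(\rho\otimes I+e^{-m_i}I)$ at $\Psi_i$. This gives
$$\mathbb E\log(1+e^{\ell_2-m_i})\le\Delta_i+\mathbb E\log(1+e^{\ell-m_i}).$$
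Using $x_+\le\log(1+e^x)\le x_++\log2$ and $\mathbb E(\ell-m_i)_+=\frac12\mathbb E|\ell-m_i|$, we get
$$\mathbb E(\ell_2-m_i)_+\le2(\Delta_i+\log2). \tag{6}$$

**Step 2: approximation by matrices from a common space.** Call $i$ *regular* if $\Delta_i\le2\Delta/\delta$. At most $\delta n/2$ units are not regular. The *level* $m$ of a regular unit is a multiple of $L$ nearest to $m_i$. For each level, define two spectral projections:

- $V=V_m$, onto the eigenvalues of $\rho$ in $[e^{-m-L},e^{-m+L}]$;
- $W=W_m$, onto the eigenvalues of $\tau$ that are at least $e^{-m-L}$.

Fix a regular unit $i$ of level $m$. Markov's inequality in (5) and (6) gives
$$|\psi_i-V\psi_i|^2\le\frac8{30000}<\frac1{60^2},\qquad |\Psi_i-W\Psi_i|^2\le\frac8{30000}<\frac1{60^2}.$$
Identify the range of $\tau$ with a space of symmetric matrices, and put $M=V(W\Psi_i)V$. Then $\|M-\psi_i\psi_i^\top\|_F\le1/20$.

By Weyl's inequality, the top eigenvalue $\lambda$ of $M$ is at least $0.95$, and all others have modulus at most $0.05$. Let $u$ be a unit top eigenvector. It lies in the range of $V$. By the eigenvalue equation, its component orthogonal to $\psi_i$ has norm at most $1/19$. After a choice of sign, $|u-\psi_i|\le0.1$. Also,
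$$|W(u\otimes u)|\ge\langle W\Psi_i,u\otimes u\rangle=\lambda\ge0.95 .$$

**Step 3: many weak neighbors.** The definitions of $W$ and $V$ now give
$$\frac1n\sum_j\langle u,\psi_j\rangle^4\ge0.9\,e^{-m-L},\qquad \frac1n\sum_j\langle u,\psi_j\rangle^2\le e^{-m+L}.$$
Call $j$ a *neighbor* of $i$ if $\langle u,\psi_j\rangle^2\ge e^{-2L}/4$. The other indices contribute at most $e^{-m-L}/4$ to the first average. Each term is at most one, so $i$ has at least $ne^{-m-L}/2$ neighbors.

**Step 4: a neighbor determines a small subspace.** Let $(B_a)$ be an orthonormal basis of the range of $W$, and put $A_a=VB_aV$. Taking a partial trace in $W\preceq e^{m+L}\tau$ gives $\sum_aB_a^2\preceq e^{m+L}\rho$. Hence
$$\sum_aA_a^2\preceq e^{m+L}\,V\rho V\preceq e^{2L}I .$$
The map $\Phi(Y)=\sum_aA_aYA_a$ depends only on the level. It preserves the semidefinite order, and $\operatorname{tr}\Phi(Y)\le e^{2L}\operatorname{tr}Y$ for $Y\succeq0$.

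We have $M=\sum_ac_aA_a$ with $\sum_ac_a^2\le1$. For $Y\succeq0$ and any $x$, Cauchy–Schwarz gives $|Y^{1/2}Mx|^2\le\sum_a|Y^{1/2}A_ax|^2$. Thus $MYM\preceq\Phi(Y)$, and by induction $M^tYM^t\preceq\Phi^t(Y)$.

Let $j$ be a neighbor of $i$, let $t=\lceil L\rceil$, and put
$$v=\frac{M^t\psi_j}{\lambda^t\langle u,\psi_j\rangle}.$$
The spectral gap gives $|v-u|\le2e^L19^{-t}\le0.1$. Moreover,
$$vv^\top\preceq\Sigma_{m,j}:=4e^{2L}(0.95)^{-2t}\,\Phi^t(\psi_j\psi_j^\top),\qquad \operatorname{tr}\Sigma_{m,j}\le e^{3L^2}/100 .$$
Let $E_{m,j}$ be spanned by the eigenvectors of $\Sigma_{m,j}$ with eigenvalue above $1/100$. This subspace does not depend on $i$. Since $\operatorname{dist}(v,E_{m,j})\le0.1$,
$$\dim E_{m,j}\le e^{3L^2},\qquad \operatorname{dist}(\psi_i,E_{m,j})\le0.3 . \tag{7}$$

**Step 5: choosing the blocks.** Call $(m,j)$ *eligible* if $|V_m\psi_j|^2\ge e^{-2L}/4$. If $j$ is a neighbor of a unit of level $m$, then $(m,j)$ is eligible. Since $\sum_mV_m\preceq3I$, each $j$ is eligible for at most $12e^{2L}$ levels.

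Select each eligible pair independently, with probability
$$\min\{1,\;2e^{m+L}\log(8/\delta)/n\}.$$
Call a regular unit of level $m$ *covered* if $(m,j)$ is selected for one of its neighbors $j$. By Step 3, each regular unit is uncovered with probability at most $\delta/8$. The sum $Q$ of $e^{-m}$ over selected pairs has expectation at most $24e^{3L}\log(8/\delta)$.

By Markov's inequality, some selection leaves at most $\delta n/2$ regular units uncovered and has $Q\le48e^{3L}\log(8/\delta)\le e^{4L}$. Let $T$ be the set of covered units. Assign each to one pair that covers it, and let $\mathcal P$ be the resulting partition. Gibbs' inequality with weights $e^{-m}/Q$ gives
$$H(\mathcal P)\le\frac1{|T|}\sum_{i\in T}m_i+\frac L2+4L .$$
Let $\bar\rho$ be the average of $\psi_i\psi_i^\top$ over $T$. Since $\rho\succeq\bar\rho/2$, the average of the $m_i$ is
$$-\operatorname{tr}\bar\rho\log\rho\le S(C_T)+\log2.$$
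This proves the first bound in (1).

**Step 6: the entropy of a block.** The parts of the vectors outside $E_{m,j}$ could still carry large entropy. We use doubling once more to exclude this.

Fix a block $b$. Let $\Pi$ project onto its subspace, and put $R=e^{3L^2}$. For $i\in b$, set
$$q_i=|\Pi\psi_i|^2/|b|,\qquad q_i'=|\Pi^\perp\psi_i|^2/|b|,$$
and let $\gamma_i,\gamma_i'$ be the two normalized projections of $\psi_i$. By (7), $q_i\ge0.9/|b|$.

Average the block's state with its conjugate by the reflection $2\Pi-I$. This removes the cross terms, and (F1) gives
$$S(C_b)\le\log2+\log R+S_{q'}(\gamma').$$
Do the same on the second factor of the block's two-copy state. By (F1) and Lemma A.1,
$$S(C_b\circ C_b)+\log2\ge S_q(\psi\otimes\gamma)+S_{q'}(\psi\otimes\gamma')\ge0.9\,S(C_b)+S_{q'}(\gamma').$$
Combining the two inequalities yields
$$0.9\,S(C_b)\le\Delta(C_b)+\log(4R).$$
Superadditivity gives $\sum_b\frac{|b|}{|T|}\Delta(C_b)\le2\Delta$. The weighted average of $S(C_b)$ is therefore at most $(2\Delta+3L^2+\log4)/0.9\le4L^2$. ∎

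### A.4 Proof of Theorem 3.1

Apply Theorem 2.1 with $\delta=\eta$. Let $X$ be uniform on $T$, let $Z$ be its block, and put $\pi=|T|/n$.

**Building a random subspace.** We generate outcomes $Y_1,Y_2,\dots$ by measuring fresh copies of $\psi_X$. Each history $c=(Z,Y_1,\dots,Y_t)$ determines a subspace $E_c$ of dimension at most $t$, starting from $\{0\}$. Let $r_{c,i}$ be the component of $\psi_i$ orthogonal to $E_c$, and let $\beta_{c,i}$ be its normalization. Put
$$p_c(i)=\pi\Pr(X=i,\,c),\qquad q_c(i)=p_c(i)\,|r_{c,i}|^2,\qquad e_t=\sum_c|q_c| .$$
Since $\sum_cp_c\le p$, Lemma A.1 gives
$$\sum_cS_{q_c}(\beta_c|\psi)\le\sum_cS_{p_c}(\psi|\psi)\le\Delta .$$

Given $c$, obtain $Y_{t+1}$ from the measurement of Lemma A.2 for $q_c$. On outcome $j$, add $\beta_{c,j}$ to the subspace. On the null outcome, or if $q_c=0$, add nothing.

Outcome $j$ reduces the squared residual of unit $i$ by $|r_{c,i}|^2\langle\beta_{c,i},\beta_{c,j}\rangle^2$. When $e_t>0$, Lemma A.2 and Jensen's inequality give
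$$e_t-e_{t+1}\ge\sum_c|q_c|\,e^{-S_{q_c}(\beta_c|\psi)/|q_c|}\ge e_t\,e^{-\Delta/e_t}.$$
Since $e_0\le1$, we have $e_k\le\varepsilon$ for $k=\lceil e^{\Delta/\varepsilon}\log(1/\varepsilon)\rceil$.

**A random prototype.** For each final history, fix an $\eta$-net of the unit sphere of $E_c$ with at most $(3/\eta)^k$ points. Let $\Xi$ be a point of the net nearest to the normalized projection of $\psi_X$. If the projection vanishes, use a fixed point of the net, or any fixed unit vector when $E_c=\{0\}$. Then
$$\pi\,\mathbb E\big[1-\langle\psi_X,\Xi\rangle^2\big]\le\varepsilon+\eta .$$
By (F3), concavity and (1), each measurement has $I(X:Y_{t+1}|Z,Y_1,\dots,Y_t)\le4L^2$. Consequently,
$$R:=I(X:\Xi|Z)\le k\big(4L^2+\log(3/\eta)\big).$$

**Removing the randomness.** Let $P_i$ be the law of $\Xi$ given $X=i$, and let $Q_b$ be its law given $Z=b$. Let $d_i$ be the mean of $1-\langle\psi_i,\Xi\rangle^2$ under $P_i$. The set
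$$U_i=\{v:1-\langle\psi_i,v\rangle^2\le d_i+\eta\}$$
has $P_i(U_i)\ge\eta/2$ by Markov's inequality. For $i\in b$, data processing gives
$$\log\frac1{Q_b(U_i)}\le\frac2\eta\big(\mathrm{KL}(P_i\|Q_b)+1\big).$$

For each block, draw an independent sequence from $Q_b$. Let $J_i$ be the first index whose term lies in $U_i$, so that $\mathbb E\log J_i\le\log(1/Q_b(U_i))$. The divergences average to $R$. We may therefore fix sequences for which the average of $\log J_i$ over $T$ is at most $2(R+1)/\eta$. Gibbs' inequality with weights proportional to $j^{-2}$ gives
$$H(J_X)\le4(R+1)/\eta+1 .$$

Partition $T$ by $(Z,J)$, using the selected vectors as prototypes. Put the units outside $T$ in one further block. The cloning error is at most $\varepsilon+3\eta$. Since $\pi S(C_T)\le S(C)$, the entropy of this partition is at most
$$S(C)+\log2+5L+4(R+1)/\eta+1.$$
Together with $k\le e^{\Delta/\varepsilon}\log(e/\varepsilon)$, this proves (3).

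For the upper bound in (4), apply (3) with $\varepsilon-3\eta$ in place of $\varepsilon$, let $D\to\infty$, and then let $\eta\downarrow0$. For the lower bound, use Proposition 4.1(1) with $r=\lfloor e^{D/f}\rfloor$, let $D\to\infty$, and then let $f\downarrow\varepsilon$. ∎

### A.5 Proof of Theorem 3.2

Apply Lemma A.2 with $q=p$ and $\beta=\psi$. The map $x\mapsto(\langle v_j,x\rangle)_j$ is an isometry on the span of the units. We may therefore assume that $\psi_i\in\mathbb R^n$ and $P(j|i)=\psi_i(j)^2$.

For unit vectors, $d(u,v)=\sqrt{1-\langle u,v\rangle^2}=\|uu^\top-vv^\top\|_{\mathrm{op}}$ satisfies the triangle inequality. Write $d_{ij}=d(\psi_i,\psi_j)$ and
$$\omega_i=\sum_j\psi_i(j)^2d_{ij}^2 .$$
By Lemma A.2, the average of the $\omega_i$ is at most $1-e^{-\Delta}\le\Delta$. For any two units, Cauchy–Schwarz gives
$$|C_{ik}|\,d_{ik}\le\sum_j|\psi_i(j)\psi_k(j)|\,(d_{ij}+d_{kj})\le\sqrt{\omega_i}+\sqrt{\omega_k}. \tag{8}$$

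**The blocks.** Call $i$ *good* if $\omega_i\le1/25$. For good units, (8) forces $C_{ik}^2\ge4/5$ or $C_{ik}^2\le1/5$. The angle between their lines is thus below $27^\circ$ or above $63^\circ$. The first case defines an equivalence relation, and we take its classes as blocks. The other units form one extra block, of relative size at most $25\Delta$.

**The prototypes.** In each good block $b$, choose $i_b$ minimizing $\omega_i$. The sets $J_b=\{j:d_{j,i_b}<1/2\}$ are disjoint, because each lies within $30^\circ$ of its representative. Let $e_b$ be the normalized restriction of $\psi_{i_b}$ to the coordinates in $J_b$. These vectors are orthonormal, and $d(\psi_{i_b},e_b)^2\le4\omega_{i_b}$.

For $i\in b$, (8) gives $d_{i,i_b}\le\sqrt{5\omega_i}$. Hence
$$d(\psi_i,e_b)^2\le(2+\sqrt5)^2\omega_i\le18\,\omega_i. \tag{9}$$
Give the extra block a new orthogonal prototype. Its units have error $1<25\omega_i$. The cloning error is therefore at most $25\Delta$.

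**The number of blocks.** Let $\pi$ be the fraction of good units. Draw $X$ uniformly among them, let $Z$ be its block, and prepare $\mathsf A,\mathsf B$ in $\psi_X$. By (F2) and Lemma A.1,
$$S(Z|\mathsf A)-S(Z|\mathsf{AB})\le I(X:\mathsf B|\mathsf A)\le\Delta/\pi .$$
Guess $Z$ by measuring $\mathsf B$ in an orthonormal basis containing the $e_b$. Let $F$ indicate an error. By (9), $\Pr(F=1|X=i)\le18\omega_i\le3/4$. The chain rule and (F2) give
$$S(Z|\mathsf{AB})\le H(F)+\Pr(F=1)\,S(Z|\mathsf A,F=1)\le H(F)+\tfrac34S(Z|\mathsf A).$$
For the last step, note that $S(Z|\mathsf A)$ is concave in the law of $X$, and nonnegative because $Z$ is classical. Its homogeneous extension is therefore monotone in the weights, as in Lemma A.1.

It follows that $S(Z|\mathsf A)\le4\Delta/\pi+4H(F)$. We also have
$$H(Z)\le S(\mathsf A)+S(Z|\mathsf A),\qquad \pi S(\mathsf A)\le S(C),\qquad \pi H(F)\le h(18\Delta),$$
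the last by concavity of $h$. Thus
$$H(\mathcal P)=h(1-\pi)+\pi H(Z)\le S(C)+4\Delta+5h(25\Delta).\qquad∎$$

### A.6 Proofs of the corollaries

**Corollary 3.1.** By Proposition 2.1, $\Delta=o(\log\log n)$. Apply (3) with
$$\varepsilon=\eta=\sqrt{(\Delta+1)/\log\log n}.$$
Split each block by sign, and negate the prototype on the negative half. The resulting partition has cloning error $o(1)$ and entropy at most $S(C)+o(\log n)$.

Call a unit *far* if its angle to its prototype is at least $\frac12\arccos\theta$. There are $o(n)$ far units. Any two other units in the same block are $\theta$-duplicates. So a unit with no duplicate is far, or is the only non-far unit in a block containing a far unit, or forms a singleton block.

The first two cases account for $o(n)$ units. The third accounts for a fraction at most $H(\mathcal P)/\log n$. Since $S(C)\le S(G)$, the bound follows. For a fixed activation, the kernel $\sum_ka_k^2x^k$ tends to one as $x\uparrow1$, which gives the last statement. ∎

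**Corollary 3.2.** Take a partition attaining $N_\varepsilon(C)$ and split its blocks by sign. Consider the manifold on which $(u_i,w_i)$ is constant within blocks. The squared distance per unit to this manifold is the within-block variance. Initially this is at most $2\varepsilon$, because $2-2|x|\le2(1-x^2)$ for $|x|\le1$.

All units follow the same time-dependent vector field, and $|u_i(t)|\le\kappa t$. On that region, Hölder's inequality shows that the field is $c'(1+t)$-Lipschitz, where $c'$ depends only on $\kappa$. By Grönwall's inequality, every squared pairwise distance grows by at most $e^{c(t+t^2)}$. The within-block variance is a fixed nonnegative combination of these squared distances. ∎

### A.7 Proofs for Section 4

Fix $\theta\in(0,1)$ and put $N=\lfloor e^{\theta^2r/4}\rfloor$. Hoeffding's inequality for random sign vectors gives $N$ unit vectors in $\mathbb R^r$ whose pairwise inner products have modulus at most $\theta$. Call them *code units*. By Gershgorin's theorem, any $s$ code units have mean squared correlation at most $1/s+\theta$ with any one prototype.

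**Proposition 4.1.** Put $n=\lceil N/f\rceil$, and add $n-N$ copies of a vector orthogonal to the code. Then $\operatorname{er}(C)\le r+1$. Both $C$ and $C\circ C$ are block diagonal, and the code has doubling at most $\log r$. Hence $\Delta\le f\log r$.

For part 1, choose $\theta<1/2$ with $\varepsilon/(1-2\theta)<f$. In a partition of cloning error at most $\varepsilon$, the blocks with at least $1/\theta$ code units contain at most $\varepsilon n/(1-2\theta)$ code units in total. Conditioning on being a code unit gives
$$H(\mathcal P)\ge\Big(\frac Nn-\frac{\varepsilon}{1-2\theta}\Big)\log(\theta N)=\Omega(r).$$

For part 2, no code unit has a $\theta$-duplicate, and $r=\Theta(\log n)$. Proposition 2.1 gives $g\le(\mu-1)f\log r+O(1)$. Choose $f$ with $(\mu-1)f<c$.

For part 3, take two units with correlation $c\downarrow0$. Then $\Delta\sim c^2/2$. A single block has error at least $(1-c)/2$. With two orthogonal prototypes, one unit makes an angle of at least $\frac12\arcsin c$ with its prototype, so the error is at least $c^2/8$. ∎

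**Proposition 4.2.** Take $\theta=r^{-1/4}$ and $r\to\infty$, so that $r=O(\log^2N)$. Let $C_0,G_0$ be the two correlation matrices of the code. The off-diagonal entries of both have modulus at most $\theta$.

If $\alpha>1$, both $\operatorname{tr}C_0^\alpha$ and $\operatorname{tr}G_0^\alpha$ are at most $N(1+\theta N)^{\alpha-1}=o(N^\alpha)$. Add $N'$ copies of a new orthogonal vector. They contribute $(N')^\alpha$ to both traces.

If $\alpha<1$, then $\operatorname{tr}C_0^\alpha\le r^{1-\alpha}N^\alpha=o(N)$. Split the Hermite expansion of $G_0$ after degree $k$. The first part has rank at most $kr^k$, and $X\mapsto\operatorname{tr}X^\alpha$ is subadditive on positive semidefinite matrices. Therefore
$$\operatorname{tr}G_0^\alpha\le(kr^k)^{1-\alpha}N^\alpha+N\Big(\sum_{j>k}a_j^2\Big)^\alpha .$$
Letting $r\to\infty$ and then $k\to\infty$ shows that $\operatorname{tr}G_0^\alpha=o(N)$. Add $N'$ new orthonormal vectors. They contribute $N'$ to both traces.

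In either case, let $N'/N\to0$ slowly enough that the added units dominate both traces. Then $\operatorname{er}_\alpha(G)/\operatorname{er}_\alpha(C)\to1$. By (F1), $S(C)=o(\log n)$. Every code unit has correlation $o(1)$ with all other units.

Finally, consider a partition with orthonormal prototypes $e_b$, and let $\Pi$ project onto $\mathbb R^r$. Code units in blocks with at least $1/\theta$ code units contribute at most $2\theta N$ to the total squared correlation. The other code units contribute at most
$$\theta^{-1}\sum_b|\Pi e_b|^2\le r/\theta .$$
The added units contribute at most $N'$. All three amounts are $o(n)$, so the cloning error is $1-o(1)$. ∎
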